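\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ite}{\dot I_{\rm v\to y}}
\newcommand{\Itr}{\dot I_{\rm traj}}
\newcommand{\Wext}{\dot W_{\rm ext}}
\newcommand{\Tk}{T_{\rm kin}}

\begin{document}

\title{An order-optimal refinement of the information hierarchy for feedback cooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The work extracted by feedback cooling is bounded by a hierarchy of information rates, whose two largest members are the transfer entropy rate and the trajectory mutual information rate.
We show that these bounds cannot be tight together.
We consider the velocity of one Brownian particle, subject to linear friction and to a feedback force that may be nonlinear and have unlimited memory.
If the ratio $\Lambda\ge1$ of the two rates is finite, the work falls short of the kinetic temperature times the transfer entropy rate by a fraction of order at least $[\ln(1+\Lambda)/\Lambda]^3$.
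A clocked controller with discrete measurement outcomes attains this order for large $\Lambda$.
The constants are uniform as long as the kinetic temperature stays below a fixed fraction of the bath temperature.
Stationary Gaussian controllers, including the Kalman-Bucy controller, lose a fraction of order at least $1/\Lambda$.
\end{abstract}

\maketitle

\section{Introduction}

A controller that watches a system in contact with one thermal reservoir can extract work from it indefinitely, at a rate limited by the information it collects~\cite{SagawaUeda}.
Several measures of that information give valid limits, among them the transfer entropy rate~\cite{SagawaUeda,Sandberg}, the information flow~\cite{Allahverdyan,Hartich,HorowitzEsposito} and the entropy pumping~\cite{KimQian,Munakata}.
Horowitz and Sandberg compared these with each other, and with the mutual information rate between entire trajectories, for the feedback cooling of a Brownian particle~\cite{HS}.
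They found a hierarchy, which in its present form reads ($k_{\rm B}=1$)
\begin{equation}\label{eq:hierarchy}
\Itr\ge\Ite\ge\dot I_{\rm flow}\ge\dot I_{\rm pump}\ge\frac{\Wext}{\Tk},
\end{equation}
where $\Tk$ is the kinetic temperature of the particle.
They also showed that the last three inequalities become equalities for a Kalman-Bucy controller of infinite gain.

Later work has widened the scope of \eref{eq:hierarchy} and examined its saturation.
Dechant \emph{et al} proved the last two inequalities for general bipartite Markovian feedback, and showed that $\dot I_{\rm flow}\to\dot I_{\rm pump}$ requires a diverging mean square force~\cite{Dechant}.
Kumasaki \emph{et al} obtained a related uncertainty relation for linear feedback~\cite{Kumasaki}.
For controllers with memory, the bound $\Wext\le\Tk\Ite$ is a form of the causal rate-distortion bound~\cite{Gorbunov,Lestas,Nakahira}, and Leighton \emph{et al} have given a version for general Markovian systems~\cite{Leighton}.
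The bit rates of causal codes have also been studied, both with time stamps supplied for free~\cite{Guo} and through bounds based on the causal rate-distortion function~\cite{Cuvelier}.
These results do not say whether the whole hierarchy can be tight.
In particular, a large force need not carry much information, so a divergence of the force does not imply a divergence of $\Itr$.

Our goal is to determine how tight \eref{eq:hierarchy} can be.
We use the particle of~\cite{HS} but allow general causal feedback, as described in \sref{sec:model}.
In \sref{sec:tradeoff} we prove that, for $\Tk\le\theta_0T$ with $\theta_0<1$ and finite $\Itr$,
\begin{equation}\label{eq:main}
\Wext\le\Tk\Ite\left[1-c\left(\frac{\ln(1+\Lambda)}{\Lambda}\right)^{3}\right],
\qquad \Lambda=\frac{\Itr}{\Ite},
\end{equation}
where $c>0$ depends only on $\theta_0$.
In \sref{sec:protocol} we construct a controller showing that both the power of $\Lambda$ and the power of the logarithm are optimal.
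We also show there that no stationary Gaussian controller achieves this order.

\section{Feedback cooling model}\label{sec:model}

We first specify the dynamics, the class of controllers and the two information rates.

\subsection{Dynamics and energetics with general feedback}

The velocity of a particle of mass $m$ and friction coefficient $\gamma$, in a reservoir at temperature $T$, obeys
\begin{equation}\label{eq:Langevin}
m\,\rmd v_t=(-\gamma v_t+f_t)\,\rmd t+\sqrt{2\gamma T}\,\rmd B_t,
\end{equation}
with $B_t$ a standard Brownian motion.
The measurement outcomes form a right-continuous process $y_t$ in any Polish space.
We write $y_0^t$ for its trajectory and $\Y_t$ for the $\sigma$-algebra that this trajectory generates.
A controller is \emph{admissible} if
\begin{enumerate}
\item $f_t$ is progressively measurable with respect to $\Y_t$, and $\E\int_0^tf_r^2\,\rmd r<\infty$ for all $t$;
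\item the increments of $B$ after time $t$ are independent of $(v_0^t,y_0^t)$;
\item $v_0$ has a density of finite entropy, and $\sup_t\E v_t^2<\infty$.
\end{enumerate}
We do not assume linearity, stationarity or the Markov property.
The linear steady states of~\cite{HS} are admissible.

The kinetic temperature is $\Tk=\limsup_{t\to\infty}(m/t)\int_0^t\E v_r^2\,\rmd r$.
It\^o's formula for $mv_t^2/2$ gives the extracted work rate
\begin{equation}\label{eq:work}
\Wext=\liminf_{t\to\infty}\frac1t\int_0^t\E[-f_rv_r]\,\rmd r=\frac{\gamma}{m}(T-\Tk).
\end{equation}

\subsection{Information rates}

Let $x_t$ be the solution of \eref{eq:Langevin} with the same noise and initial value, but with $f=0$.
Following Sandberg \emph{et al}~\cite{Sandberg}, we express the transfer entropy as the information that the outcomes carry about this free trajectory:
\begin{equation}\label{eq:rates}
\Ite=\limsup_{t\to\infty}\frac{I(x_0^t;y_0^t)}{t},\qquad
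\Itr=\limsup_{t\to\infty}\frac{I(v_0^t;y_0^t)}{t}.
\end{equation}
These are the rates used in~\cite{HS}.
Indeed, apart from the initial value, the conditional law of $y_0^t$ given $x_0^t$ is the causal kernel denoted there by $\hat{\mathcal P}[y_0^t|v_0^t,y_0]$.

\subsection{Reduced units}

Fix $0<\theta_0<1$.
Throughout, $c$ and $C$ are positive constants that depend only on $\theta_0$ and may change from line to line.
Thresholds implied by the word ``small'' also depend only on $\theta_0$.

For a reference temperature $\theta T$ with $0<\theta\le\theta_0$, we measure velocity in units of $\sqrt{\theta T/m}$ and time in units of $\theta m/\gamma$.
Then
\begin{equation}
\rmd v_t=(-\theta v_t+u_t)\,\rmd t+\sqrt2\,\rmd B_t,
\end{equation}
where $u_t$ is the rescaled force.
If $\Tk=\theta T$, the mean square velocity is one, and $\Wext/\Tk$ equals
\begin{equation}
w=1-\theta\ge1-\theta_0 .
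\end{equation}
Over a time window of length $s$,
\begin{equation}\label{eq:window}
\fl v_{t+s}=\rme^{-\theta s}v_t+Z_t(s)+\mbox{noise},\qquad
Z_t(s)=\int_t^{t+s}\rme^{-\theta(t+s-r)}u_r\,\rmd r.
\end{equation}
We call $Z_t(s)$ the impulse; it is $\Y_{t+s}$-measurable.
The noise is Gaussian and independent of the past, with variance $\sigma_s^2=(1-\rme^{-2\theta s})/\theta$.
Without feedback a unit variance grows to $1+q_s$, where
\begin{equation}
q_s=w\sigma_s^2,\qquad ws\le q_s\le2s\quad\mbox{for }s\le1/2.
\end{equation}

We write $\pi_t$ for the posterior, that is the law of $v_t$ given $\Y_t$, and $\hat v_t$ for its mean.
The centered Gaussian density of variance $a$ is $\varphi_a$, and $\varphi=\varphi_1$.
Differential entropy is denoted by $h$ and relative entropy by $D$.

\section{Information trade-off}\label{sec:tradeoff}

We measure the slack in the first inequality of \eref{eq:hierarchy} by $\Lambda$, and the combined slack in the other three by $\Delta$:
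\begin{equation}
\fl \Lambda=\frac{\Itr}{\Ite},\qquad \Delta=1-\frac{\Wext}{\Tk\Ite},\qquad
\Phi(\Lambda)=\left(\frac{\ln(1+\Lambda)}{\Lambda}\right)^3 .
\end{equation}
The decreasing function $\Phi$ governs the trade-off between them.

\begin{theorem}\label{thm:main}
For every $0<\theta_0<1$ there are positive constants $c$, $C$ and $L_0$ with the following properties.

(a) Every admissible controller with $\Tk\le\theta_0T$ and $\Itr<\infty$ satisfies $\Delta\ge c\,\Phi(\Lambda)$.

(b) For every $0<\theta\le\theta_0$ and $L\ge L_0$ there is an admissible controller, with discrete outcomes and Gaussian initial velocity, such that
\begin{equation}
\fl \Lambda\le L,\qquad \Delta\le C\,\Phi(L),\qquad [1-C\,\Phi(L)]\,\theta T\le\Tk\le\theta T.
\end{equation}
\end{theorem}

This section proves part (a), and \sref{sec:protocol} proves part (b).
For part (a), we first show that a small $\Delta$ keeps the posterior close to one fixed Gaussian.
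We deduce that the impulses are frequent, small and unpredictable from earlier outcomes.
They can nevertheless be read off the velocity trajectory, which forces $\Itr$ to be large.

\subsection{Transfer entropy rate}\label{sec:TE}

Suppose that $\Tk\le\theta T$ and $\Ite<\infty$.
Let $\mathcal N_t=\exp[2h(v_t|\Y_t)]/(2\pi\rme)$.
An entropy power argument, given in \ref{sec:EPI}, yields
\begin{equation}\label{eq:EPI}
\Ite\ge\limsup_{t\to\infty}\frac1t\int_0^t\frac{\rmd r}{\mathcal N_r}-\theta .
\end{equation}
Since $2\,\E D(\pi_t\|\varphi)=\E v_t^2-1-\ln\mathcal N_t\le\E v_t^2-2+1/\mathcal N_t$, we obtain
\begin{equation}\label{eq:KL}
0\le\limsup_{t\to\infty}\frac2t\int_0^t\E D(\pi_r\|\varphi)\,\rmd r\le\Ite-w.
\end{equation}
In the original units this says $\Ite\ge(\gamma/m)(1/\theta-1)$.
Hence $\Tk>0$, and the choice $\theta=\Tk/T$ recovers the known bound $\Wext\le\Tk\Ite$.

For the rest of this section we take $\theta=\Tk/T$ and $\Itr<\infty$.
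We will show that there is a $g_0\in(0,1)$, depending only on $\theta_0$, such that
\begin{equation}\label{eq:goal}
\fl \Ite\le w+g\ \mbox{ with }\ 0<g\le g_0\qquad\mbox{implies}\qquad\Itr\ge c\,g^{-1/3}\ln(1/g).
\end{equation}
Assume therefore that $\Ite\le w+g$ with $g$ small.

For a process $F_t$, let $\langle F\rangle$ be the limit of $t^{-1}\int_0^t\E F_r\,\rmd r$ along a fixed free ultrafilter on the integers, and put $\|F\|=\langle|F|^2\rangle^{1/2}$.
This average is linear and positive, and it is bounded by the upper limit.
It is invariant under time shifts when $\E|F_t|$ is bounded.

The Hellinger distance $\delta_t$, defined by $\delta_t^2=\int(\sqrt{\pi_t}-\sqrt\varphi)^2\,\rmd v$, satisfies $\delta_t^2\le\min\{2,D(\pi_t\|\varphi)\}$.
Thus \eref{eq:KL} gives
\begin{equation}\label{eq:delta}
\langle\delta^2\rangle\le g .
\end{equation}
We will use this closeness through the characteristic function, so we define
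\begin{equation}
\rho_t(k)=\rme^{k^2/2}\int\rme^{\rmi kv}\pi_t(v)\,\rmd v-1.
\end{equation}
By Cauchy-Schwarz, $|\int\psi\,(\pi_t-\varphi)|\le\delta_t[2\int|\psi|^2(\pi_t+\varphi)]^{1/2}$ for any function $\psi$.
Consequently, for $|k|\le2$,
\begin{equation}\label{eq:rho}
|\rho_t(k)|\le C\delta_t,\qquad|\rho_t'(k)|\le C\delta_t\left(1+\E[v_t^2|\Y_t]\right)^{1/2}.
\end{equation}

\subsection{Moments of the impulses}

Let $g\le s\le1/2$ and $|k|\le2$, and abbreviate $Z=Z_t(s)$.
Define
\begin{eqnarray}
\fl X_t(s,k)&=\rme^{k^2/2}\left(\E[\rme^{\rmi k(v_{t+s}-Z)}|\Y_{t+s}]-\E[\rme^{\rmi k(v_{t+s}-Z)}|\Y_t]\right)\label{eq:Xdef}\\
\fl &=\rme^{-\rmi kZ}[1+\rho_{t+s}(k)]-\rme^{-k^2q_s/2}[1+\rho_t(k\rme^{-\theta s})],\label{eq:X}
\end{eqnarray}
where the second line follows from \eref{eq:window}.
This variable is bounded and has zero mean given $\Y_t$.
By \eref{eq:rho}, it is close to a function of the impulse:
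\begin{equation}\label{eq:close}
|X_t(s,k)-(\rme^{-\rmi kZ}-1)|\le C(s+\delta_t+\delta_{t+s}).
\end{equation}

We average \eref{eq:X}, using $\langle X\rangle=0$ and $\langle\rho_{t+s}(k)\rangle=\langle\rho_t(k)\rangle$:
\begin{eqnarray}
\fl\langle\rme^{-\rmi kZ}-1\rangle=(\rme^{-k^2q_s/2}-1)\langle1+\rho_t(k\rme^{-\theta s})\rangle\nonumber\\
+\langle\rho_t(k\rme^{-\theta s})-\rho_t(k)\rangle-\langle(\rme^{-\rmi kZ}-1)\rho_{t+s}(k)\rangle .
\end{eqnarray}
Put $a_k=\langle1-\cos kZ\rangle=\frac12\|\rme^{-\rmi kZ}-1\|^2$.
Taking real parts and applying \eref{eq:delta}, \eref{eq:rho} and Cauchy-Schwarz, we find
\begin{equation}
|a_k-k^2q_s/2|\le C\left(s^2+s\sqrt g+\sqrt{ga_k}\right).
\end{equation}
Since $g\le s$, this first gives $a_k\le Cs$, and then
\begin{equation}\label{eq:second}
|a_k-k^2q_s/2|\le C\left(s^2+\sqrt{gs}\right).
\end{equation}
The leading terms cancel in the fourth moment.
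Indeed $|\rme^{-\rmi z}-1|^4=8(1-\cos z)-2(1-\cos2z)$, so
\begin{equation}\label{eq:fourth}
\langle|\rme^{-\rmi Z}-1|^4\rangle=8a_1-2a_2\le C\left(s^2+\sqrt{gs}\right).
\end{equation}

We use these estimates on two time scales.
From now on,
\begin{equation}
s=g^{1/2},\qquad n=\lceil g^{-1/6}\rceil,\qquad S=ns\in[g^{1/3},2g^{1/3}].
\end{equation}
On the long scale we have $g\le S^3$.
Combining \eref{eq:delta}, \eref{eq:close} and \eref{eq:fourth} with $\delta^4\le2\delta^2$ gives
\begin{equation}\label{eq:long}
\langle|X_t(S,1)|^4\rangle\le CS^2 .
\end{equation}

To pass this bound to the short scale, let $t_j=t+js$ and $V=v_{t+S}-Z_t(S)$.
Then $X_t(S,1)=\sum_{j=0}^{n-1}\xi_j$, where
\begin{equation}
\xi_j=\rme^{1/2}\left(\E[\rme^{\rmi V}|\Y_{t_{j+1}}]-\E[\rme^{\rmi V}|\Y_{t_j}]\right)
\end{equation}
are martingale differences.
Set $r_j=S-(j+1)s$ and $k_j=\rme^{-\theta r_j}\in[1/2,1]$.
By \eref{eq:window}, $V$ is the sum of three terms: $k_j[v_{t_{j+1}}-Z_{t_j}(s)]$, a $\Y_{t_j}$-measurable variable, and Gaussian noise of variance $\sigma_{r_j}^2$ that is independent of the past at time $t_{j+1}$.
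Comparison with \eref{eq:Xdef} shows that
\begin{equation}
|\xi_j|=\rme^{-q_{r_j}/2}|X_{t_j}(s,k_j)|\ge\frac12|X_{t_j}(s,k_j)|.
\end{equation}
Burkholder's inequality~\cite{Burkholder} states that $\E(\sum_j|\xi_j|^2)^2\le C\,\E|\sum_j\xi_j|^4$ for martingale differences.
With \eref{eq:long} it gives $\sum_j\langle|X_t(s,k_j)|^4\rangle\le CS^2$.
At least one of the $n$ terms is therefore at most $CsS$.
We fix $k$ to be the corresponding $k_j$ and write $X=X_t(s,k)$.

For small $g$, this variable and its conditional variance $Q_t=\E[|X|^2|\Y_t]$ satisfy
\begin{equation}\label{eq:three}
\frac{ws}{5}\le\|X\|^2\le Cs,\qquad\langle|X|^4\rangle\le CsS,\qquad\|Q\|\le Cs .
\end{equation}
The first statement follows from \eref{eq:close} and \eref{eq:second}, because $k^2q_s\ge ws/4$ and $g=s^2$.
The second is our choice of $k$.
For the third, let $e_t=\E[s+\delta_t+\delta_{t+s}|\Y_t]$, so that $\|e\|\le3s$.
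Since $\E[X|\Y_t]=0$, \eref{eq:close} gives $\E[1-\cos kZ|\Y_t]\le Ce_t$.
Since $\delta$ is bounded, \eref{eq:close} also gives $|X|^2\le4(1-\cos kZ)+C(s+\delta_t+\delta_{t+s})$.
Hence $Q_t\le Ce_t$.

\subsection{Trajectory mutual information}

The trajectory information enters in two ways.
First, it controls how well the force can be inferred from the velocity.
With $\hat u_r=\E[u_r|v_0^r]$, we have the identity
\begin{equation}\label{eq:split}
I(v_0^t;y_0^t)=I(x_0^t;y_0^t)+\frac14\int_0^t\E(u_r-\hat u_r)^2\,\rmd r,
\end{equation}
derived in \ref{sec:splitting}.
In particular $\Lambda\ge1$.
Let $\hat Z$ be the impulse computed with $\hat u$ in place of $u$.
It is a function of the velocity trajectory, and by Cauchy-Schwarz
\begin{equation}\label{eq:Zhat}
\|Z-\hat Z\|\le2s\,\Itr^{1/2}.
\end{equation}

Second, if $U_t$ is a function of $y_0^{t+s}$ and $\hat U_t$ is a function of $v_0^{t+s}$, then
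\begin{equation}\label{eq:chain}
\langle I(U_t;\hat U_t|\Y_t)\rangle\le s\,\Itr .
\end{equation}
To see this, take consecutive windows of length $s$ inside $[0,t']$.
By data processing and the chain rule, their conditional informations sum to at most $I(v_0^{t'};y_0^{t'})$.
Averaging over the offset of the windows gives \eref{eq:chain}.
Both \eref{eq:Zhat} and \eref{eq:chain} hold for every window length.

If $\Itr>g^{-3/8}$, then \eref{eq:goal} already holds, so assume the opposite.
The estimate $\hat X=\rme^{-\rmi k\hat Z}-1$ then satisfies, by \eref{eq:close} and \eref{eq:Zhat},
\begin{equation}
\|X-\hat X\|\le Cs+2s^{5/8}\le\|X\|/10
\end{equation}
for small $g$.

Let $\chi$ be the nearest-point projection of the complex plane onto the disc of radius $R=\sqrt{KS}$ about the origin.
We have $|X-\chi(X)|\le|X|^2/R$.
By \eref{eq:three} we can fix $K\ge1$, depending only on $\theta_0$, such that $\|X-\chi(X)\|\le\|X\|/10$.
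Put
\begin{equation}
U=\chi(X)-\E[\chi(X)|\Y_t],\qquad\hat U=\chi(\hat X).
\end{equation}
Since $X$ is conditionally centered, $\|U-X\|\le\|X\|/10$.
Since $\chi$ is $1$-Lipschitz, $\|\hat U-X\|\le\|X\|/5$.
Hence
\begin{equation}\label{eq:corr}
\langle{\rm Re}\,(U^*\hat U)\rangle\ge\frac12\|X\|^2\ge\frac{ws}{10}.
\end{equation}

We convert this correlation into information with the test function $G=\lambda\,{\rm Re}\,(U^*\hat U)/R^2$, where $\lambda>0$.
It obeys $|G|\le2\lambda$.
Let $\E'$ refer to the law under which $U$ and $\hat U$ keep their conditional distributions given $\Y_t$, but are conditionally independent.
Then $\E'G=0$, and the Gibbs variational inequality gives
\begin{equation}\label{eq:DV}
I(U;\hat U|\Y_t)\ge\E G-\ln\E'\rme^G\ge\E G-\rme^{2\lambda}\,\E'G^2 .
\end{equation}
Here $\E'G^2\le\lambda^2R^{-4}\,\E[Q_t\hat Q_t]$, with $\hat Q_t=\E[|\hat U|^2|\Y_t]\le R^2$.
Moreover $\|\hat Q\|^2\le R^2\|\hat U\|^2\le CR^2s$, so \eref{eq:three} gives $\langle Q\hat Q\rangle\le CRs^{3/2}$.
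Averaging \eref{eq:DV}, and using \eref{eq:chain} and \eref{eq:corr}, we arrive at
\begin{equation}
\Itr\ge\frac{\lambda}{KS}\left(\frac{w}{10}-\frac{C\lambda\rme^{2\lambda}}{\sqrt n}\right).
\end{equation}
Choose $\lambda=\frac18\ln n$.
The bracket is at least $w/20$ for small $g$, so $\Itr\ge c\,S^{-1}\ln n$.
This proves \eref{eq:goal}.

It remains to invert this bound.
Because $\Itr$ is finite, \eref{eq:goal} excludes $\Ite=w$.
We may therefore take $g=\Ite-w>0$, so that $\Delta=g/(w+g)$.
If $g>g_0$, then $\Delta\ge g_0/2$, while $\Phi\le1$.
If $g\le g_0$, then $\Delta\ge g/2$ and $\Lambda\ge cg^{-1/3}\ln(1/g)$.
In that case either $\ln(1/g)\ge\ln(1+\Lambda)$, which gives $g\ge c\,\Phi(\Lambda)$, or $g>1/(1+\Lambda)\ge c\,\Phi(\Lambda)$.
This completes the proof of theorem~\ref{thm:main}(a).

\section{Order-optimal measurement and feedback}\label{sec:protocol}

We now construct, for every small $b>0$ and every $\theta\le\theta_0$, a controller that in reduced units satisfies
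\begin{equation}\label{eq:target}
\fl\left|\frac{\Tk}{\theta T}-1\right|\le Cb^3,\qquad\Ite\le w+Cb^3,\qquad\Itr\le\frac Cb\ln\frac1b .
\end{equation}
The idea is to split off from the Gaussian posterior a two-valued component of variance $b$.
The controller learns its value just fast enough to offset the heating.

\subsection{Measurement protocol}

We specify each measurement by a decomposition $\pi=\sum_jp_j\pi_j$ of the current posterior, as in the splitting lemma of Aumann and Maschler~\cite{Aumann}.
The device reports $j$ with probability $p_j\pi_j(v)/\pi(v)$, using the current velocity and fresh randomness.
Outcome $j$ then has probability $p_j$ and leaves the posterior $\pi_j$.
The record $y_t$ lists the outcomes so far, and the measurement times are determined by earlier outcomes.

The force only translates the posterior, so we describe posteriors up to translation and specify the force last.
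The protocol runs in cycles that begin and end with the posterior $\varphi$.
We take $v_0$ to have this density.

\subsubsection{Selection.}

For real $\alpha$, put $d_\alpha=\sqrt{\alpha^2+4}$ and
\begin{equation}
\zeta_\alpha=\frac{\alpha+d_\alpha\Sigma}{2},\qquad\Sigma=\pm1,\qquad\E\Sigma=-\frac{\alpha}{d_\alpha}.
\end{equation}
This variable has mean zero and variance one.
Let $\nu_\alpha$ be the density of $\sqrt b\,\zeta_\alpha$ plus an independent centered Gaussian of variance $1-b$.
We use four values of $\alpha$, with weights
\begin{equation}
p_{\pm1}=\frac25,\qquad p_{\pm\sqrt6}=\frac1{10}.
\end{equation}
The resulting mixture of the $\zeta_\alpha$ has the first seven moments of a standard Gaussian.
Moment matching was used in a similar way by Wu and Verd\'u to approach the Gaussian channel capacity with few input values~\cite{WuVerdu}.

In \ref{sec:decomposition} we show that, for small $b$,
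\begin{equation}\label{eq:select}
\varphi=(1-\eta)\sum_\alpha p_\alpha\nu_\alpha+\eta\,\pi_{\rm fail},\qquad\eta=C_0b^4,
\end{equation}
where $C_0$ is a numerical constant.
The probability density $\pi_{\rm fail}$ has mean zero and variance one, and $\pi_{\rm fail}\le C$.
Each cycle opens with the five-outcome measurement \eref{eq:select}.

\subsubsection{Gradual readout.}

Suppose that the outcome is $\alpha$, and count time from the start of the cycle.
For $|\mu|\le1$, let $\pi_{t,\mu}$ be the law of $\rme^{-\theta t}\sqrt b\,(\alpha+d_\alpha\Sigma)/2$, now with $\E\Sigma=\mu$, plus an independent centered Gaussian of variance $1+q_t-b\rme^{-2\theta t}$.
This family is affine in $\mu$, and free evolution advances $t$ at fixed $\mu$.
Set $N=\lceil b^{-2}\rceil$ and, for $0\le j\le N$,
\begin{equation}
\mu_j=\frac{\sqrt{\alpha^2+4j/N}}{d_\alpha},\qquad t_j=\frac1{2\theta}\ln\left(1+\frac{\theta bj}{wN}\right).
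\end{equation}
The initial posterior $\nu_\alpha$ is one of $\pi_{0,\pm\mu_0}$.
At time $t_j$, for $j=1,\dots,N$, we make the binary measurement
\begin{equation}\label{eq:binary}
\fl\pi_{t_j,\pm\mu_{j-1}}=(1-\epsilon_j)\,\pi_{t_j,\pm\mu_j}+\epsilon_j\,\pi_{t_j,\mp\mu_j},\qquad
\epsilon_j=\frac{\mu_j^2-\mu_{j-1}^2}{2\mu_j(\mu_j+\mu_{j-1})}\le\frac1N .
\end{equation}
The parameter $\mu$ thus has a deterministic modulus and only occasionally changes sign.
It is a discrete version of the martingales with prescribed absolute value studied by Protter and Sharpe~\cite{Protter}.

For $t_j\le t<t_{j+1}$ the posterior variance does not depend on the outcomes, and equals
\begin{equation}\label{eq:variance}
1+\rme^{-2\theta t}\left[\frac w\theta(\rme^{2\theta t}-1)-\frac{bj}{N}\right]\in[1,1+b^3].
\end{equation}
At $t_N$ we have $\mu_N=1$, so the posterior is exactly a unit Gaussian and the cycle ends.
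For $b\le w$, every step lasts at least $b/(4N)$, and hence $t_N\ge b/4$.

\subsubsection{Recovery.}

After a failure we restore the posterior $\varphi$ by minorization, as in the regeneration method for Markov chains~\cite{Nummelin}.
Put $a_*=2/(1+\theta_0)\in(1,2)$, and define $t_*$ by $\sigma_{t_*}^2=a_*$.
This is possible because $\theta a_*\le2\theta_0/(1+\theta_0)<1$, and we have $1/2\le t_*\le C$.

A round of recovery has three steps.
First, we measure the integer part of $v-\hat v$, after which the centered posterior is supported in $[-1,1]$.
Second, we wait for a time $t_*$.
The centered posterior $\pi$ is then a mixture of densities $\varphi_{a_*}(\cdot-z)$ with $|z|\le1$.
Its variance is at most $3$, and because $a_*>1$ we have $\pi\ge p_*\varphi$ for some $p_*\in(0,1/2]$ that depends only on $\theta_0$.
Third, we make the binary measurement $\pi=p_*\varphi+(1-p_*)\pi'$.
The first outcome ends the cycle.
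The second leaves a variance of at most $6$, and we begin another round.

The mean number of rounds is $1/p_*$.
Each round has bounded duration.
Its outcomes also have bounded entropy, since an integer variable with bounded second moment has bounded entropy.

\subsubsection{Feedback force.}

After the measurements at any given time, we apply for a duration $\tau=b/(4N)$ the constant force that returns $\hat v$ to zero.
During this pulse $|\hat v|$ decreases monotonically.
The force, and with it $\hat v$, then vanishes until the next measurement.

\subsection{Energetics and information}

The outcomes, durations and centered posteriors of successive cycles are independent and identically distributed.
By the renewal-reward theorem, each long-time rate is the mean per cycle divided by the mean cycle length.
That length is at least $(1-\eta)t_N\ge b/8$.
In particular, recovery takes up a fraction at most $C\eta/b\le Cb^3$ of the time.

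We begin with the temperature.
By \eref{eq:variance}, the time-averaged posterior variance is within $Cb^3$ of one.
To bound the contribution of $\hat v$, note that the mean squared jump of $\hat v$ at a measurement equals the mean drop of the posterior variance.
Between measurements that variance is at most $3$ and grows at a rate of at most $2$.
The expected sum of squared jumps in an interval of length $t$ is therefore at most $2t+3$.
Each jump is removed within a time $\tau$, so $\E\hat v_t^2$ is bounded and its time average is at most $2\tau\le b^3$.
This proves the first bound in \eref{eq:target}.
The force is at most the preceding jump divided by $\tau$, so the same estimate shows that the controller is admissible.

Next, $I(v_0^t;y_0^t)$ is at most the Shannon entropy of the outcomes.
The selection contributes at most $\ln5$ per cycle, and recovery at most $C\eta$.
Since $\epsilon_j\le1/N$, the $N$ measurements \eref{eq:binary} together contribute at most $1+\ln N$.
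Dividing by the cycle length gives the third bound in \eref{eq:target}.

Finally, we turn to the transfer entropy.
Given $x_0^t$, the probability of a record is the product of the measurement kernels.
Hence $I(x_0^t;y_0^t)$ is the expected sum, over measurements, of the entropy drops $h(\pi)-\sum_jp_jh(\pi_j)$.
Each drop lies between zero and the entropy of the outcome.
The selection contributes
\begin{equation}\label{eq:dropSelect}
h(\varphi)-(1-\eta)\sum_\alpha p_\alpha h(\nu_\alpha)-\eta\,h(\pi_{\rm fail}),
\end{equation}
where $h(\pi_{\rm fail})\ge-C$ because $\pi_{\rm fail}$ is bounded.
Recovery contributes at most $C\eta$.

During readout, the posterior entropy grows between measurements at the rate $J-\theta$, where $J=\int(\partial_v\pi)^2/\pi\,\rmd v$ is the Fisher information.
This is de Bruijn's identity for our dynamics.
Since the readout ends at $\varphi$, its drops have total mean
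\begin{equation}\label{eq:dropRead}
h(\nu_\alpha)-h(\varphi)+\E\int_0^{t_N}(J-\theta)\,\rmd t .
\end{equation}
We show in \ref{sec:Fisher} that $J\le1+Cb^3$ throughout the readout.
When \eref{eq:dropRead} is weighted by $(1-\eta)p_\alpha$ and added to \eref{eq:dropSelect}, the entropies $h(\nu_\alpha)$ cancel.
The mean information per cycle is thus at most $(1-\eta)t_N(w+Cb^3)+C\eta$, which proves the second bound in \eref{eq:target}.

To deduce theorem~\ref{thm:main}(b), run the protocol with reference ratio $\theta'=\theta/(1+Cb^3)$, where $C$ is the constant in \eref{eq:target}.
Then $(1-2Cb^3)\theta T\le\Tk\le\theta T$.
In the corresponding reduced units, with $w'=1-\theta'$, \eref{eq:work} and \sref{sec:TE} give
\begin{equation}
w'-Cb^3\le\frac{\theta'T}{\Tk}-\theta'=\frac{\Wext}{\Tk}\le\Ite\le w'+Cb^3 .
\end{equation}
Therefore $\Delta\le Cb^3$ and $\Lambda\le C_1b^{-1}\ln(1/b)$, where $C_1\ge1$ depends only on $\theta_0$.
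For large $L$, the choice $b=C_1\ln(1+L)/L$ is small and gives $\Lambda\le L$ and $b^3=C_1^3\Phi(L)$.
This completes the proof.

\subsection{Discussion}

\subsubsection{Comparison with the Kalman-Bucy filter.}

As its gain grows, the Kalman-Bucy controller of~\cite{HS} approaches the greatest work allowed by the transfer entropy.
It is far from optimal once the trajectory information is counted as well, and no other stationary Gaussian design improves its order.

\begin{proposition}\label{prop:Gauss}
Consider an admissible controller for which $(v_t,y_t,f_t)$ is stationary and jointly Gaussian, with $\Tk<T$ and $\Itr<\infty$.
Then $\Delta\ge1/(5000\Lambda)$.
The Kalman-Bucy controllers of positive gain satisfy $\Delta\le1/\Lambda$.
\end{proposition}

The proof is in \ref{sec:Gauss}.
To reach a small loss $\Delta$, stationary Gaussian feedback needs $\Lambda$ of order $1/\Delta$, whereas the optimum is of order $\Delta^{-1/3}\ln(1/\Delta)$.

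\subsubsection{Consequences for the hierarchy.}

Since $\sup_{\Lambda\ge1}[1-c\,\Phi(\Lambda)]/\Lambda<1$, \eref{eq:main} improves the trajectory bound by a fixed factor:
\begin{equation}
\Wext\le(1-c)\,\Tk\,\Itr\qquad\mbox{for }\Tk\le\theta_0T.
\end{equation}
Thus no sequence of controllers in this temperature range makes all of \eref{eq:hierarchy} asymptotically tight.

The theorem also applies to the storage of a discrete record.
The Shannon entropy rate of such a record is at least $\Itr$, and our upper bound on $\Itr$ was obtained by bounding this entropy rate.
Both parts of theorem~\ref{thm:main} therefore remain true for discrete records when the entropy rate replaces $\Itr$.

\section{Summary}

For a single Brownian velocity cooled below a fixed fraction of the bath temperature, we have determined, up to constant factors, how closely the transfer entropy bound on work can be approached with a large but finite trajectory information rate.
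The smallest relative loss is of order $(\ln\Lambda/\Lambda)^3$, compared with $1/\Lambda$ for stationary Gaussian feedback.
We have not determined the leading constant, and we make no claim of uniformity as $\Tk\to T$.
The lower bound covers autonomous controllers, but the controller that matches it uses a clock and strong force pulses.

\appendix

\section{Entropy power bound}\label{sec:EPI}

In this appendix we prove \eref{eq:EPI}, by a continuous-time version of an argument of Kostina and Hassibi~\cite{Kostina}.
All entropies below are finite, because $h(x_r)$ and $I(x_0^t;y_0^t)$ are finite.
Also $h(x_r|\Y_r)=h(v_r|\Y_r)$, since $v_r-x_r$ is $\Y_r$-measurable.

For a partition $0=t_0<\dots<t_l=t$, the chain rule gives
\begin{eqnarray}
\fl I(x_0^t;y_0^t)&\ge I(x_0;\Y_0)+\sum_jI(x_{t_{j+1}};\Y_{t_{j+1}}|\Y_{t_j})\nonumber\\
\fl&=h(v_0)-h(v_t|\Y_t)+\sum_j\left[h(x_{t_{j+1}}|\Y_{t_j})-h(x_{t_j}|\Y_{t_j})\right].
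\end{eqnarray}
The entropy power inequality states that $\rme^{2h(A+A')}\ge\rme^{2h(A)}+\rme^{2h(A')}$ for independent $A$ and $A'$~\cite{Cover}.
We apply it conditionally on $\Y_{t_j}$, and then use Jensen's inequality for the convex function $z\mapsto\ln(\rme^{z}+\mbox{const})$.
For a step of length $s$, the bracket is at least
\begin{equation}
\frac12\ln\left(\rme^{-2\theta s}+\frac{\sigma_s^2}{\mathcal N_{t_j}}\right)\ge-\theta s+\frac12\ln\left(1+\frac{2s}{\mathcal N_{t_j}}\right).
\end{equation}
Take a grid of spacing $s$, drop the nonnegative logarithms of the two incomplete end steps, and average over the offset of the grid.
This gives
\begin{equation}
\fl I(x_0^t;y_0^t)\ge h(v_0)-h(v_t|\Y_t)-\theta t+\int_0^{t-s}\frac1{2s}\ln\left(1+\frac{2s}{\mathcal N_r}\right)\rmd r .
\end{equation}
As $s\to0$, the integral tends to $\int_0^t\rmd r/\mathcal N_r$ by monotone convergence.
The entropy $h(v_t|\Y_t)\le\frac12\ln(2\pi\rme\,\E v_t^2)$ is bounded above, so \eref{eq:EPI} follows on dividing by $t$.

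\section{Splitting of the trajectory information}\label{sec:splitting}

\Eref{eq:split} is the known splitting of the trajectory information into two transfer entropies~\cite{Hartich,HS}, with the second written as a filtering error~\cite{Weissman}.
We verify it under our assumptions.

Let $P$ be the law of $(v_0^t,y_0^t)$, and let $P_{\rm v}$, $P_{\rm y}$ and $P_{\rm x}$ be the laws of the individual trajectories.
Put $P_0=P_{\rm x}\otimes P_{\rm y}$.
Let $P_1$ be the image of $P_0$ under the bijection that adds $Z_0(\cdot)$, a function of $y$, to the first trajectory.
Then
\begin{equation}
\fl D(P\|P_1)=I(x_0^t;y_0^t),\qquad D(P\|P_0)=I(v_0^t;y_0^t)+D(P_{\rm v}\|P_{\rm x}).
\end{equation}
By the Cameron-Martin formula at fixed $y$, the laws $P_1$ and $P_0$ are equivalent, with
\begin{equation}
\ln\frac{\rmd P_1}{\rmd P_0}=\frac12\int_0^tu_r(\rmd v_r+\theta v_r\,\rmd r)-\frac14\int_0^tu_r^2\,\rmd r .
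\end{equation}
If $P\ll P_0$, we may evaluate the stochastic integral under $P$, where $\rmd v+\theta v\,\rmd r=u\,\rmd r+\sqrt2\,\rmd B$.
This gives $D(P\|P_0)=D(P\|P_1)+\frac14\int_0^t\E u_r^2\,\rmd r$.
Otherwise both relative entropies are infinite, and the same equation holds.

By the innovation theorem, $v$ has drift $-\theta v+\hat u$ in its own filtration.
Since $\E\int_0^t\hat u_r^2\,\rmd r<\infty$, the likelihood formula for such a process~\cite[chapter 7]{Liptser} gives $D(P_{\rm v}\|P_{\rm x})=\frac14\int_0^t\E\hat u_r^2\,\rmd r$.
Now \eref{eq:split} follows from $\E u^2-\E\hat u^2=\E(u-\hat u)^2$.

\section{Decomposition of the Gaussian density}\label{sec:decomposition}

In this appendix we establish \eref{eq:select}.
Let $\zeta$ be the mixture of the $\zeta_\alpha$ with weights $p_\alpha$, and let $\nu=\sum_\alpha p_\alpha\nu_\alpha$.
The law of $\zeta$ is symmetric.
From $\zeta_\alpha^2=\alpha\zeta_\alpha+1$ we obtain
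\begin{equation}
\fl\E\zeta_\alpha^4=\alpha^2+1,\qquad\E\zeta_\alpha^6=\alpha^4+3\alpha^2+1,\qquad\E\zeta_\alpha^8=\alpha^6+5\alpha^4+6\alpha^2+1 .
\end{equation}
The weighted means of $\alpha^2$, $\alpha^4$ and $\alpha^6$ are $2$, $8$ and $44$.
The moments of $\zeta$ of orders $2,4,6,8$ are therefore $1,3,15,97$, against the Gaussian values $1,3,15,105$.
Furthermore $\zeta^2\le4+\sqrt{15}<8$, so by induction $\E\zeta^{2l}<(2l-1)!!$ for all $l\ge4$.
Thus
\begin{equation}\label{eq:subG}
\E\rme^{\lambda\zeta}<\rme^{\lambda^2/2}\qquad\mbox{for real }\lambda\ne0 .
\end{equation}

We claim that $\nu\le(1+C_0b^4)\varphi$ for small $b$ and a numerical constant $C_0\ge1$.
With $\lambda=\sqrt b\,v$, the ratio $\nu(v)/\varphi(v)$ equals
\begin{equation}
F(b,\lambda)=\frac1{\sqrt{1-b}}\,\E\exp\left[\frac{2\lambda\zeta-\lambda^2-b\zeta^2}{2(1-b)}\right].
\end{equation}
We treat three ranges of $\lambda$.

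Near the origin $F$ is analytic.
Mehler's formula expands it in the monic Hermite polynomials $H_l$ as
\begin{equation}
F(b,\lambda)=\sum_{l\ge0}\frac{\E H_l(\zeta)}{l!}\,b^{l/2}H_l(\lambda/\sqrt b).
\end{equation}
The $l$th term is a homogeneous polynomial of degree $l$ in $(\sqrt b,\lambda)$, so this is the Taylor series in those variables.
Here $\E H_l(\zeta)=0$ for $1\le l\le7$ and $l=9$, while $\E H_8(\zeta)=-8$.
Using $H_8(v)\ge v^8/2-C$, we get
\begin{equation}
F\le1-c\lambda^8+Cb^4+C(b^5+\lambda^{10})\le1+C_0b^4
\end{equation}
for small $b$ and $|\lambda|\le\lambda_0$, where $\lambda_0>0$ is a numerical constant.

For $\lambda_0\le|\lambda|\le7$, \eref{eq:subG} says that $F(0,\lambda)<1$.
By compactness, $F<1$ on this range for small $b$.
For $|\lambda|\ge7$, the bound $|\zeta|\le3$ gives $F\le(1-b)^{-1/2}\rme^{-7/2}<1$.
This proves the claim.

With $\eta=C_0b^4$ we now have $(1-\eta)\nu\le\varphi$.
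Hence $\pi_{\rm fail}=\nu+(\varphi-\nu)/\eta$ is a probability density satisfying \eref{eq:select}.
It has mean zero and variance one, as $\nu$ and $\varphi$ do.
To see that it is bounded, write $\nu(v)=\E\varphi_{1-b}(v-\sqrt b\,\zeta)$.
The same formula with $\zeta$ replaced by a standard Gaussian gives $\varphi(v)$.
The first seven moments agree, so Taylor's theorem gives $\sup|\varphi-\nu|\le Cb^4$.
Therefore $\pi_{\rm fail}\le C$.

\section{Fisher information during readout}\label{sec:Fisher}

During readout, the centered posterior $\pi$ is the law of a Gaussian of variance $a\in[1/2,2]$ plus an independent centered variable $A$ with $|A|\le\sqrt{10b}$.
Its score is
\begin{equation}
-\partial_v\ln\pi(v)=\frac{v-\E[A|v]}{a}.
\end{equation}
The second derivative of $\E[A|v]$ is $a^{-2}$ times the conditional third central moment of $A$, so it is at most $Cb^{3/2}$ in absolute value.
The score therefore differs from an affine function by at most $Cb^{3/2}v^2$.
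Since $\pi$ has a bounded fourth moment, the squared $L^2(\pi)$ distance from the score to the affine functions is at most $Cb^3$.

Integration by parts shows that the projection of the score onto the affine functions is $v/{\rm Var}(\pi)$.
By Pythagoras' theorem and \eref{eq:variance},
\begin{equation}
J\le\frac1{{\rm Var}(\pi)}+Cb^3\le1+Cb^3 .
\end{equation}

\section{Stationary Gaussian controllers}\label{sec:Gauss}

In this appendix we prove proposition~\ref{prop:Gauss}.
Use reduced units with $\theta=\Tk/T$, and put $g=\Ite-w$, which is positive by theorem~\ref{thm:main}(a).
If $g>w/128$, then $\Lambda\Delta\ge\Delta>1/129$ and we are done.
Otherwise set $s=64g/w\le1/2$.

The posterior is Gaussian, with deterministic variance $\mathcal N_t\le1$.
By stationarity $\mathcal N_t$ is nonincreasing.
Its limit is at least $1/(1+g)$ by \eref{eq:EPI}, so $\|\hat v\|^2\le g$.
Consider the innovation
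\begin{equation}
\fl\Xi=\E[x_{t+s}|\Y_{t+s}]-\E[x_{t+s}|\Y_t]=\hat v_{t+s}-\rme^{-\theta s}\hat v_t-Z_t(s).
\end{equation}
It is Gaussian and independent of $\Y_t$, with variance $\rme^{-2\theta s}\mathcal N_t+\sigma_s^2-\mathcal N_{t+s}\ge q_s\ge ws$.
Since the Gaussian maximizes entropy at fixed second moment,
\begin{equation}
I(\Xi;\hat Z|\Y_t)\ge\frac12\ln\frac{ws}{\E(\Xi+\hat Z)^2}.
\end{equation}
Suppose that $\Itr\le w/(64s)$.
Then \eref{eq:Zhat} gives $\|\Xi+\hat Z\|\le2\sqrt g+2s\Itr^{1/2}\le\sqrt{ws}/2$.
Jensen's inequality and \eref{eq:chain} now yield $s\Itr\ge\ln2$, a contradiction.
Hence $\Itr>w^2/(4096g)$, and
\begin{equation}
\Lambda\Delta=\frac{g\,\Itr}{(w+g)^2}>\frac1{4096}\left(\frac{128}{129}\right)^2>\frac1{5000}.
\end{equation}

For the Kalman-Bucy controller we use the formulas of~\cite{HS} in units $m=\gamma=T=1$, and abbreviate $I=\Ite$.
The measurement noise is $\sigma^2=1/[2I(1+I)]$.
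At Kalman-Bucy gain $G$, the filter time is $\tau=1/(1+2I+G)$, the feedback gain is $a=2IG\tau$, and
\begin{equation}
\fl\Tk=\frac{1+I+G}{(1+I)(1+G)},\qquad
\Itr-I=\frac1{2\tau}\left(\sqrt{1+\frac{a^2\sigma^2}{2}}-1\right)\le\frac{IG}{4(1+I)} .
\end{equation}
It follows that $\Delta=(1+I)/(1+I+G)$ and $\Lambda\le1+G/[4(1+I)]\le1/\Delta$.

\end{document}
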